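# On Bayes risk consistency of the modified projection depth classifier

Claude

*Autonomous unpublished manuscript*

**Abstract** Dutta and Ghosh (2012) combined projection depth, univariate kernel density estimates and a cross-validated cutoff to classify observations from elliptic populations. This note gives a short proof of their main theorem, the Bayes risk consistency of that classifier. The proof treats a randomly chosen training observation like a test observation, so one argument controls both the cross-validation error and the true error. It needs no truncation, no uniform consistency of the density estimates and no convergence of the cutoff. One exponent in the published definition of the classifier has to be corrected, and we show that the theorem is false otherwise.

**Keywords** Bayes risk · Cross-validation · Elliptic symmetry · Kernel density estimation · Pólya's theorem · Projection depth

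## 1 Introduction

A depth function ranks points by their centrality in a multivariate distribution, and comparing depths across populations leads naturally to classification rules (see, e.g., Ghosh and Chaudhuri 2005; Li et al. 2012). For elliptic populations, depth also reduces density estimation to a univariate problem (see, e.g., Fraiman et al. 1997). Dutta and Ghosh (2012) built a robust classifier on this reduction, using the projection depth (PD)

$$\mathrm{PD}(\mathbf x,F)=\frac1{1+\mathrm O(\mathbf x,F)},\qquad \mathrm O(\mathbf x,F)=\sup_{\|\boldsymbol\alpha\|=1}\frac{|\boldsymbol\alpha'\mathbf x-m_F(\boldsymbol\alpha'\mathbf X)|}{\sigma_F(\boldsymbol\alpha'\mathbf X)}$$

(see Zuo and Serfling 2000). Here $F$ is a distribution on $\mathbb R^d$, $d\ge2$, $m_F$ is the median, and $\sigma_F$ is either the median absolute deviation (MAD) or the quartile deviation (QD, half the interquartile range). Other choices are discussed in Sect. 4.

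Their main result (Theorem 2 of that paper) says that the error rate of the classifier tends to the Bayes risk. Its proof quotes a rate for the sample depth from Zuo (2003) and the uniform consistency of kernel estimates. It then establishes uniform convergence of an estimated likelihood ratio on truncated sets, and convergence of the cross-validated cutoff. For the last step it assumes that the optimal cutoff is unique, which the hypotheses of the theorem do not imply. The closest later result we know is an analog for $L_p$ depth (Dutta and Ghosh 2016). It also uses uniform convergence of the density estimates, and it assumes continuous densities and non-empty Bayes regions.

Our argument starts from the fact that a training observation picked at random from a class has the same distribution as a new observation from that class. The cross-validation error is the error probability at the first kind of point, and the true error is the error probability at the second. It therefore suffices to show that the estimated score converges in probability *at one random point*. Monotonicity of distribution functions then gives uniformity over all cutoffs. We also prove the required rate for the sample depth, so no result from the depth literature is assumed.

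## 2 Modified projection depth classifier

Consider two classes with priors $\pi_j>0$, distributions $F_j$ and densities $f_j$ ($j=1,2$). Elliptic symmetry means that $f_j(\mathbf x)$ is a function of $\|\mathbf A_j(\mathbf x-\boldsymbol\mu_j)\|$ for some $\boldsymbol\mu_j$ and some nonsingular matrix $\mathbf A_j$. Write

$$\delta_j(\mathbf x)=\mathrm{PD}(\mathbf x,F_j),\qquad w(t)=\frac{t^{d+1}}{(1-t)^{d-1}}\quad(0<t<1).$$

**Proposition 1** *Let $f_j$ be positive and elliptically symmetric. Then, for $\mathbf X\sim F_j$, the variable $\delta_j(\mathbf X)$ has a density $\rho_j$ such that, for a constant $\lambda_j>0$ and all $\mathbf x\ne\boldsymbol\mu_j$,*

$$\pi_jf_j(\mathbf x)=\lambda_jr_j(\mathbf x),\qquad\text{where } r_j(\mathbf x)=\rho_j(\delta_j(\mathbf x))\,w(\delta_j(\mathbf x)).$$

Dutta and Ghosh (2012) print $d-3$ in place of $d+1$, both in this formula and in the classifier. The correct exponent appears in the corresponding formula of Dutta and Ghosh (2016, Lemma 1), and Sect. 2.1 shows that the correction is necessary.

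Define the score $S=\log(r_1/r_2)$. By Proposition 1, the Bayes rule chooses class 1 when $S(\mathbf x)>k^*=\log(\lambda_2/\lambda_1)$. Its error rate is the Bayes risk $\Delta_B$.

The training sample $\mathcal T$ consists of independent observations $\mathbf X_{jl}\sim F_j$ ($l=1,\dots,n_j$; $j=1,2$). Let $\hat\delta_j$ be PD with respect to the empirical distribution of class $j$. Let $K$ be an integrable kernel with $\int K=1$ and $|K'|\le L<\infty$, and put $K_h(t)=K(t/h)/h$. For bandwidths $h_1,h_2$, set

$$\hat\rho_j(t)=\frac1{n_j}\sum_{l=1}^{n_j}K_{h_j}\big(t-\hat\delta_j(\mathbf X_{jl})\big),\qquad \hat r_j=\hat\rho_j(\hat\delta_j)\,w(\hat\delta_j),\qquad \hat S=\log(\hat r_1/\hat r_2).$$

Any convention may be used when these formulas do not give a finite score. The leave-one-out score $\hat S_{jl}$ is $\hat S(\mathbf X_{jl})$ computed with the $l$th term omitted from the average $\hat\rho_j$. The cross-validation error is

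$$\Delta_n^{CV}(k)=\frac{\pi_1}{n_1}\sum_{l=1}^{n_1} I\{\hat S_{1l}\le k\}+\frac{\pi_2}{n_2}\sum_{l=1}^{n_2} I\{\hat S_{2l}>k\}.$$

Let $\hat k$ be any minimizer of $\Delta_n^{CV}$, either over $\mathbb R$ or over the observed scores $\hat S_{jl}$. The modified PD classifier assigns $\mathbf x$ to class 1 if $\hat S(\mathbf x)>\hat k$, and to class 2 otherwise.

**Theorem 1** (Dutta and Ghosh 2012, Theorem 2, with the exponent corrected) *Let $f_1$ and $f_2$ be elliptically symmetric, and assume the following for $j=1,2$.*

(A1) *$f_j$ is positive on $\mathbb R^d$.*

(A2) *For $\mathbf X\sim F_j$, the distribution function of $r_2(\mathbf X)/r_1(\mathbf X)$ is continuous (equivalently, uniformly continuous).*

(A3) *$h_j\to0$ and $n_jh_j^4\to\infty$ as $n_j\to\infty$.*

*Then, as $\min\{n_1,n_2\}\to\infty$, the misclassification probability of the modified PD classifier given $\mathcal T$ converges to $\Delta_B$ in probability and in mean.*

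Under these hypotheses, $\rho_j$ need not be continuous and the optimal cutoff need not be unique. For the standard bivariate Cauchy distribution, $\rho_j(t)=(1-t)\{t^2+(1-t)^2\}^{-3/2}$ on $(0,1)$, so $\rho_j$ jumps at $0$. For $N_2(\mathbf 0,\mathbf I_2)$ against $N_2(\mathbf 0,4\mathbf I_2)$ with $\pi_1\le1/5$, every sufficiently large cutoff is optimal, because $f_1/f_2\le4$. The proof in the Appendix covers such cases without separate treatment.

### 2.1 An example with the published exponent

With the exponent $d-3$, the population score becomes $S^\circ=S-4\log(\delta_1/\delta_2)$. Take the first simulated example of Dutta and Ghosh (2012): equal priors and $F_j=N_2(\boldsymbol\mu_j,\mathbf I_2)$, with $\boldsymbol\mu_1=(0,0)$ and $\boldsymbol\mu_2=(1,1)$. If $q<1$ is the upper quartile of $N(0,1)$, then

$$S^\circ(\mathbf x)=1-x_1-x_2-4\log\frac{q+\|\mathbf x-\boldsymbol\mu_2\|}{q+\|\mathbf x-\boldsymbol\mu_1\|}.$$

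This function is real analytic and non-constant away from the two centers. Its level sets are therefore null, and (A2) holds for it. However,

$$S^\circ(\boldsymbol\mu_1)=-S^\circ(\boldsymbol\mu_2)<1-4\log2<0.$$

So there are discs $B_j$ around $\boldsymbol\mu_j$, on which the Bayes rule chooses class $j$, with $S^\circ<0$ on $B_1$ and $S^\circ>0$ on $B_2$. For every $k$, the rule based on $S^\circ>k$ disagrees with the Bayes rule on all of $B_1$ or on all of $B_2$. Its error exceeds $\Delta_B$ by at least $\min_j\frac12\int_{B_j}|f_1-f_2|>0$.

The derivation of (4) in the Appendix does not depend on the value of the exponent. Hence the error of the classifier as printed exceeds $\Delta_B$ asymptotically by at least this amount.

## 3 Multi-scale classification

Dutta and Ghosh (2012, Theorem 3) also aggregate over bandwidths, and they justify this through convergence of the estimated posterior probabilities. That requires convergence of the cutoffs, which can again be avoided. We state the result for symmetric unimodal kernels, a class containing the Gaussian kernel they use.

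Let $\mathcal H$ be a finite set of bandwidth pairs, possibly depending on the data. Write $\hat S_h$ and $\hat k_h$ for the score and cutoff at $h\in\mathcal H$. The multi-scale classifier chooses class 1 when a weighted average of the numbers $[1+\exp\{\hat k_h-\hat S_h(\mathbf x)\}]^{-1}$, $h\in\mathcal H$, exceeds $1/2$.

**Corollary 1** *Let $f_1,f_2$ be as in Theorem 1, and let $K(t)$ be a non-increasing function of $|t|$. Suppose that $\mathcal H\subset[h_1^l,h_1^u]\times[h_2^l,h_2^u]$, where the end points are non-random and satisfy* (A3). *Then, for any choice of weights, the misclassification rate of the multi-scale classifier converges to $\Delta_B$.*

## 4 Concluding remarks

The median, MAD and QD matter only for the rate in Lemma 1 below. For any other affine equivariant measures of location and scale, with the population scale finite and positive, Proposition 1 has the same proof after normalizing that scale to one. Theorem 1 then holds whenever the conclusion of Lemma 1 does, and the original proof requires this rate too. The same applies to $d=1$, where our proof of Lemma 1 works if the densities are bounded away from zero on compact sets.

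The last step of the proof does not involve depth. It shows that a cutoff can be tuned on the sample that produced the score, provided that the score is consistent at a new observation and at a random training observation, and that its limit has no atoms.

## Appendix: Proofs

We use two textbook facts.

(F1) If $P_n$ is the empirical measure of $n$ independent observations from $P$ on $\mathbb R^d$, then $\sup_B|P_n(B)-P(B)|=O_P(n^{-1/2})$, where $B$ ranges over half-spaces. This is the uniform law of large numbers for a Vapnik–Chervonenkis class (see, e.g., Vershynin 2018, Theorem 8.3.23).

(F2) If $K$ and $\rho$ are integrable on $\mathbb R$ and $\int K=1$, then $K_h*\rho\to\rho$ in $L_1$ as $h\to0$. If $K(t)$ is a non-increasing function of $|t|$, the convergence also holds almost everywhere (Stein and Weiss 1971, Chap. I, Theorems 1.18 and 1.25). Only Corollary 1 uses the second statement.

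*Proof of Proposition 1* Drop the index $j$, and put $\mathbf y=\mathbf A(\mathbf x-\boldsymbol\mu)$. The vector $\mathbf Y=\mathbf A(\mathbf X-\boldsymbol\mu)$ has a density of the form $g(\|\mathbf y\|)=f(\mathbf x)/|\det\mathbf A|$. So its projections on all unit vectors have the same distribution function $H$, which is symmetric, continuous and strictly increasing. Rescale $\mathbf A$ so that the quartiles of $H$ are $\pm1$. Then $H$ has median $0$, and its MAD and QD equal $1$. Since $\mathrm O$ is unchanged by an affine change of coordinates, $\delta(\mathbf x)=1/(1+\|\mathbf y\|)$.

The density of $\|\mathbf Y\|$ is $c_du^{d-1}g(u)$, where $c_d$ is the area of the unit sphere in $\mathbb R^d$. Substituting $u=(1-t)/t$, with $|du/dt|=t^{-2}$, gives $\rho(t)=c_d\,g(u)/w(t)$. Hence $r(\mathbf x)=c_d\,g(\|\mathbf y\|)$, a constant multiple of $f(\mathbf x)$. □

The following rate is due to Zuo (2003). Under elliptic symmetry it has a direct proof.

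**Lemma 1** *If $f_j$ is positive and elliptically symmetric, then $\sup_{\mathbf x}|\hat\delta_j(\mathbf x)-\delta_j(\mathbf x)|=O_P(n_j^{-1/2})$.*

*Proof of Lemma 1* Keep the coordinates and notation above. For $|t|\le2$, the density of $H$ at $t$ is

$$c_{d-1}\int_{|t|}^\infty g(u)\,u\,(u^2-t^2)^{(d-3)/2}\,du\ \ge\ c_{d-1}\int_3^\infty g(u)\,du=:b>0.$$

Let $H_{\boldsymbol\alpha}$ be the empirical distribution function of the sample projected on the unit vector $\boldsymbol\alpha$, and put $\varepsilon=(2/b)\sup_{\boldsymbol\alpha,t}|H_{\boldsymbol\alpha}(t)-H(t)|>0$. By (F1), $\varepsilon=O_P(n^{-1/2})$, so we may work on the event $\varepsilon<1/2$. There, for every $\boldsymbol\alpha$,

$$H_{\boldsymbol\alpha}(t-\varepsilon)<H(t)<H_{\boldsymbol\alpha}(t+\varepsilon)\qquad(t=-1,0,1).$$

Thus the three sample quartiles lie within $\varepsilon$ of $-1$, $0$ and $1$. Also, more than half of the projected sample lies in $(-1-\varepsilon,1+\varepsilon]$, and less than half lies in $(-1+\varepsilon,1-\varepsilon]$. So the sample QD and MAD both lie within $2\varepsilon$ of $1$. The sample outlyingness therefore satisfies

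$$\frac{\|\mathbf y\|-\varepsilon}{1+2\varepsilon}\le\hat{\mathrm O}(\mathbf x)\le\frac{\|\mathbf y\|+\varepsilon}{1-2\varepsilon}.$$

Adding $1$ and inverting gives $(1-2\varepsilon)\delta\le\hat\delta\le(1+2\varepsilon)\delta$. Hence $|\hat\delta-\delta|\le2\varepsilon$ everywhere. □

A *test point* of class $i$ is a vector $\mathbf Z\sim F_i$ independent of $\mathcal T$. A *validation point* of class $i$ is $\mathbf Z=\mathbf X_{iN}$, where $N$ is uniform on $\{1,\dots,n_i\}$ and independent of $\mathcal T$. At a validation point, the $N$th term is omitted from $\hat\rho_i$, so that $\hat S(\mathbf Z)$ means $\hat S_{iN}$. In both cases $\mathbf Z$ has density $f_i$, whatever the sample sizes.

**Lemma 2** *Under elliptic symmetry,* (A1) *and* (A3), *we have $\hat S(\mathbf Z)-S(\mathbf Z)\overset{P}{\to}0$ for a test or validation point $\mathbf Z$ of either class.*

*Proof of Lemma 2* Fix $j$, drop it from the notation, and put $T=\delta(\mathbf Z)$. By the formula for $\delta$, the variable $T$ has a fixed, absolutely continuous distribution on $(0,1)$. Let $R$ be the distribution function of $\rho$. Let $R_m$ be the empirical distribution function of the true depths $\delta(\mathbf X_l)$ of the $m\in\{n-1,n\}$ observations in the average $\hat\rho$. These depths are independent with distribution $R$, so $E|R_m(t)-R(t)|\le m^{-1/2}$.

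As in Dutta and Ghosh (2012), the bound $|K_h'|\le L/h^2$ lets us replace estimated depths by true ones. This turns $\hat\rho(\hat\delta(\mathbf Z))$ into $\int K_h(T-t)\,dR_m(t)$. Integration by parts, with the same bound, then lets us replace $R_m$ by $R$. The two replacements give

$$\big|\hat\rho(\hat\delta(\mathbf Z))-(K_h*\rho)(T)\big|\le\frac L{h^2}\Big\{2\sup_{\mathbf x}|\hat\delta(\mathbf x)-\delta(\mathbf x)|+\int_0^1|R_m(t)-R(t)|\,dt\Big\}.\tag{1}$$

By Lemma 1, the expression in braces is $O_P(n^{-1/2})$, so the right side is $o_P(1)$ by (A3).

By (F2), $K_h*\rho\to\rho$ in Lebesgue measure, and hence in probability under the distribution of $T$. Therefore

$$\big(\hat\delta(\mathbf Z),\ \hat\rho(\hat\delta(\mathbf Z))\big)-\big(T,\ \rho(T)\big)\overset P\to(0,0).$$

By (A1) and Proposition 1, the pair $(T,\rho(T))$ has a fixed distribution on the open set $(0,1)\times(0,\infty)$, where the map $(t,v)\mapsto\log\{v\,w(t)\}$ is continuous. So $\log\hat r(\mathbf Z)-\log r(\mathbf Z)\overset P\to0$. Subtracting the results for $j=1,2$ proves the lemma. □

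*Proof of Theorem 1* Let $\mathbf Z$ be a test or validation point of class $i$, and put

$$G_i(k)=P\{S(\mathbf Z)\le k\},\qquad \hat G_i(k)=P\{\hat S(\mathbf Z)\le k\mid\mathcal T\}.$$

The function $G_i$ is the same for both kinds of point, and it is continuous by (A2). For fixed $k$, this continuity and Lemma 2 give

$$E\big|\hat G_i(k)-P\{S(\mathbf Z)\le k\mid\mathcal T\}\big|\le P\big\{|S(\mathbf Z)-k|\le|\hat S(\mathbf Z)-S(\mathbf Z)|\big\}\to0.\tag{2}$$

For a test point, $P\{S(\mathbf Z)\le k\mid\mathcal T\}$ equals $G_i(k)$. For a validation point, it is an average of $n_i$ independent indicators with mean $G_i(k)$. In both cases, $\hat G_i(k)\overset P\to G_i(k)$.

Pólya's classical argument makes this uniform. Given $M$, choose $k_s$ with $G_i(k_s)=s/M$ for $s=1,\dots,M-1$. By monotonicity, $|\hat G_i-G_i|\le\max_s|\hat G_i(k_s)-G_i(k_s)|+1/M$ everywhere. Hence

$$\sup_k|\hat G_i(k)-G_i(k)|\overset P\to0.\tag{3}$$

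Now consider $\pi_1\hat G_1(k)+\pi_2\{1-\hat G_2(k)\}$. For validation points it is $\Delta_n^{CV}(k)$. For test points it is the true conditional error $\Delta_n(k)$ of the rule based on $\hat S>k$. With $\Delta=\pi_1G_1+\pi_2(1-G_2)$, (3) therefore yields

$$\sup_k|\Delta_n^{CV}(k)-\Delta(k)|\overset P\to0,\qquad\sup_k|\Delta_n(k)-\Delta(k)|\overset P\to0.\tag{4}$$

Since $\Delta(k^*)=\Delta_B$, the usual comparison for empirical risk minimizers (see, e.g., Devroye et al. 1996, Chap. 8) gives

$$\Delta_B\le\Delta_n(\hat k)=\Delta_n^{CV}(\hat k)+o_P(1)\le\Delta_n^{CV}(k^*)+o_P(1)=\Delta_B+o_P(1).\tag{5}$$

Searching only over the observed scores, or counting ties differently, changes the minimum of $\Delta_n^{CV}$ by at most the largest jump of $\hat G_1$ or $\hat G_2$. That jump is $o_P(1)$ by (3), so (5) is unaffected. Thus $\Delta_n(\hat k)\to\Delta_B$ in probability and, being bounded, in mean. □

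*Proof of Corollary 1* The braces in (1) do not involve the bandwidth, and now $K_h*\rho\to\rho$ almost everywhere. So the proof of Lemma 2 gives $\max_{h\in\mathcal H}|\hat S_h(\mathbf Z)-S(\mathbf Z)|\overset P\to0$. Consequently, (2) and (3) hold for the scores $\min_h\hat S_h$ and $\max_h\hat S_h$, and (4) and (5) hold for any data-dependent choice of $h\in\mathcal H$. In particular, $\Delta(k^\pm)\overset P\to\Delta_B$, where $k^-=\min_h\hat k_h$ and $k^+=\max_h\hat k_h$.

The difference $\Delta(k)-\Delta_B$ is the integral of $|\pi_1f_1-\pi_2f_2|$ over the set where $S$ lies between $k$ and $k^*$. By (A1) and (A2), this integrand is positive almost everywhere, so each $F_i$ is absolutely continuous with respect to the measure it defines. Hence $G_i(k^\pm)\overset P\to G_i(k^*)$.

The multi-scale classifier chooses class 1 if $\min_h\hat S_h>k^+$, and class 2 if $\max_h\hat S_h\le k^-$. Its conditional error thus lies between $\Delta_B$ and

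$$\pi_1G_1(k^+)+\pi_2\{1-G_2(k^-)\}+o_P(1)=\Delta_B+o_P(1).$$

Boundedness again gives convergence in mean. □

## References

Devroye, L., Györfi, L., Lugosi, G. (1996). *A probabilistic theory of pattern recognition*. New York: Springer.

Dutta, S., Ghosh, A. K. (2012). On robust classification using projection depth. *Annals of the Institute of Statistical Mathematics, 64*, 657–676.

Dutta, S., Ghosh, A. K. (2016). On affine invariant $L_p$ depth classifiers based on an adaptive choice of $p$. arXiv:1611.05668.

Fraiman, R., Liu, R. Y., Meloche, J. (1997). Multivariate density estimation by probing depth. In *$L_1$-statistical procedures and related topics*, IMS Lecture Notes–Monograph Series, 31 (pp. 415–430).

Ghosh, A. K., Chaudhuri, P. (2005). On maximum depth and related classifiers. *Scandinavian Journal of Statistics, 32*, 327–350.

Li, J., Cuesta-Albertos, J. A., Liu, R. Y. (2012). DD-classifier: Nonparametric classification procedure based on DD-plot. *Journal of the American Statistical Association, 107*, 737–753.

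Stein, E. M., Weiss, G. (1971). *Introduction to Fourier analysis on Euclidean spaces*. Princeton: Princeton University Press.

Vershynin, R. (2018). *High-dimensional probability*. Cambridge: Cambridge University Press.

Zuo, Y. (2003). Projection-based depth functions and associated medians. *Annals of Statistics, 31*, 1460–1490.

Zuo, Y., Serfling, R. (2000). General notions of statistical depth function. *Annals of Statistics, 28*, 461–482.
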